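\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[An upper bound theorem for spectrahedra]{An asymptotic upper bound
theorem for spectrahedra and semidefinite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
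By McMullen's upper bound theorem, the maximal number of vertices of a
$d$-dimensional polytope with $n \ge 2d$ facets is
$\Theta(n/d)^{\lfloor d/2 \rfloor}$. We prove a semidefinite counterpart. For
all $2 \le d \le \binom{n+1}{2}$, the maximal number of vertices of a
$d$-dimensional spectrahedron defined by $n \times n$-matrices is
$\Theta(n^2/d)^{d/2}$, with absolute constants. The maximum over all dimensions
is $\exp(\kappa n^2 + O(n))$ for an explicit constant $\kappa \approx 0.107$,
which answers a question of Fawzi and Safey El Din. The lower bounds come from
cyclic spectrahedra, for which Gelfand--Tsetlin patterns take the role of Gale's
evenness condition.

It follows that a generic three-dimensional spectrahedron can have $\Theta(n^3)$
nodes. Moreover, we show that the maximal number of Nash equilibria of a generic
semidefinite game with strategy matrices of orders $2 \le m \le n$ is
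$\Theta(n/m)^{m(m+1)/2}$.
\end{abstract}

\maketitle

\section{Introduction}

The Nash equilibria of a nondegenerate $m \times n$-bimatrix game correspond to
complementary pairs of vertices of two polytopes. These have dimensions $m$ and
$n$ and at most $m+n$ facets. The standard estimates for the number of equilibria
therefore rest on the upper bound theorem of McMullen \cite{mcmullen}, by which
the duals of the cyclic polytopes have the most vertices. Keiding \cite{keiding}
derived an upper bound from it, which is $O(n^{\lfloor m/2 \rfloor})$ for fixed
$m$. Von Stengel \cite{vonstengel} used cyclic polytopes to construct games with
many equilibria. See \cite{itvs} for recent results on non-square games.

Ickstadt, Theobald and Tsigaridas \cite{itt} introduced \emph{semidefinite games},
in which the players choose positive semidefinite matrices of trace~1. They showed
that the two polytopes are then replaced by \emph{spectrahedra}, that is, by sets
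\[
  \{ x \in \R^d \, : \, A_0 + x_1 A_1 + \cdots + x_d A_d \succeq 0 \}
\]
with real symmetric $n \times n$-matrices $A_i$. We call $n$ the \emph{order}. A
\emph{vertex} of a $d$-dimensional spectrahedron is a point with a
$d$-dimensional normal cone. For diagonal matrices, this is the usual notion for
polyhedra. We study the semidefinite version of McMullen's problem, which asks for
\begin{align*}
  V(n,d) &= \text{the maximal number of vertices in order $n$ and dimension $d$},\\
  V(n) &= \max\nolimits_d V(n,d).
\end{align*}
The problem arises in three contexts.
\smallskip

\noindent
(1) The maximal number of Nash equilibria of semidefinite games is raised as an
open question in \cite{itt}. The games of order $n$ constructed there consist of
$2 \times 2$-blocks, and their sets of equilibria have $\sqrt{6}^{\,n}-1$ connected
components. To follow the approach of Keiding and von Stengel, one needs an upper
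bound theorem for spectrahedra and a substitute for the cyclic polytopes.
\smallskip

\noindent
(2) The vertices of a semidefinite relaxation are the points which are optimal for
an open set of objective functions. The elliptope has $2^{n-1}$ vertices
\cite{laurent-poljak}, and further relaxations are treated in
\cite{silva-tuncel}. Fawzi and Safey El Din \cite{fawzi-safey} used the optimality
equations of semidefinite programming to show that a spectrahedron of order $n$,
or a projection of it, has at most $2^{O(n^2)}$ vertices. They asked whether
$2^{\Omega(n^2)}$ vertices are possible. We are not aware of published examples
with more than $2^{O(n)}$ vertices.
\smallskip

\noindent
(3) The vertices of a generic three-dimensional spectrahedron are among the
$\binom{n+1}{3}$ complex nodes of its determinantal surface. All of these nodes can
lie on the spectrahedron for $n=4$ \cite{degtyarev-itenberg,orsv} and for $n=5$
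\cite{bkk}. Random spectrahedra have only $O(n^2)$ real nodes on average
\cite{bkl}. To our knowledge, the order of growth of the maximum was not known.
\smallskip

\noindent
{\bf Our contributions.}
1. We prove that for all $n$ and all $2 \le d \le \binom{n+1}{2}$,
\begin{equation}\label{eq:main}
  \Big( \frac{n}{32 \sqrt{d}} \Big)^{d} \ \le \ V(n,d) \ \le \
  \Big( \frac{16\, n}{\sqrt{d}} \Big)^{d}.
\end{equation}
In particular, $V(n,d) = \Theta(n^d)$ for fixed $d \ge 2$. Thus a spectrahedron of
order $n$ behaves like a polytope with $n^2$ facets, except that the exponent $d/2$
is not rounded down. See Theorem~\ref{th:main}.
\smallskip

\noindent
2. We introduce cyclic spectrahedra and use them to determine $V(n)$ up to a factor
of $2^n$. This gives $\log V(n) = \kappa n^2 + O(n)$ with an explicit constant
$\kappa \approx 0.107$ and answers the question in (2). See
Theorems~\ref{th:cyclic} and~\ref{th:rate}.
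\smallskip

\noindent
3. We show that for every corank $c \ge 2$, a generic spectrahedron of dimension
$\binom{c+1}{2}$ can contain a fraction of its complex points of corank $c$ which is
independent of $n$. In dimension three, there can be $(\lfloor n/5 \rfloor -1)^3$
nodes on the spectrahedron. See Theorem~\ref{th:nodes}.
\smallskip

\noindent
4. We show that the maximal number of Nash equilibria of a generic semidefinite game
with strategy matrices of orders $2 \le m \le n$ is $\Theta(n/m)^{m(m+1)/2}$. For
fixed $m$, this determines the maximum up to a constant factor. See
Theorem~\ref{th:games}.
\smallskip

In contrast to McMullen's theorem, these results do not give the exact maxima. We
have not optimized the numerical constants.

The upper bounds use the algebraic degree of semidefinite programming
\cite{bothmer-ranestad,nrs}, in the spirit of \cite{fawzi-safey}. The cyclic
spectrahedra are based on Conca's Gr\"obner basis for symmetric minors
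\cite{conca}. Producing real solutions from a degeneration is the idea of Viro's
method, see \cite{bss,sturmfels-viro}. Here the degeneration also has to keep the
solutions positive semidefinite. On its own it falls short of \eqref{eq:main} in
small dimensions, and a second construction closes this gap.

Section~\ref{se:notation} collects notation and the results which we quote. The
upper bounds are proved in Section~\ref{se:upper}. Section~\ref{se:cyclic} treats
cyclic spectrahedra, and Section~\ref{se:every} completes the proof
of~\eqref{eq:main}. Section~\ref{se:games} deals with semidefinite games, and
Section~\ref{se:outlook} lists open questions.

\section{Notation and preliminaries}\label{se:notation}

Let $\sym_n$ and $\sym_n(\C)$ be the spaces of real and complex symmetric
$n \times n$-matrices, with the bilinear form $\langle M,U \rangle = \tr(MU)$. The
identity matrix is $I_n$. We write $[n] = \{1,\ldots,n\}$, and logarithms are
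natural. A zero of a system of $p$ functions in $p$ variables is \emph{regular} if
the Jacobian matrix is invertible there.

\subsection{Vertices and nodes}
A \emph{pencil} of order $n$ is an affine map $A : \R^d \to \sym_n$. We denote its
linear part by $L$, the adjoint of $L$ by $L^*$, and its spectrahedron by
$S_A = \{x : A(x) \succeq 0\}$. The order can always be increased by appending an
identity block.

Suppose that $S_A$ has dimension $d$. The kernel of $A$ at an interior point is then
contained in the kernel of every $A(x)$. Adding the orthogonal projection onto this
kernel to $A$ does not change $S_A$. Hence we can and do assume that
$A(x^\circ) \succ 0$ for some $x^\circ$. The \emph{corank} of a point $x$ is
$\dim \ker A(x)$.

\begin{lemma}\label{le:vertex}
Let $x \in S_A$ have corank $c$, and let the columns of $K \in \R^{n \times c}$ be a
basis of $\ker A(x)$. Then $x$ is a vertex if and only if the linear map
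\begin{equation}\label{eq:compression}
  \R^d \to \sym_c, \qquad u \mapsto K^T L(u) K
\end{equation}
is injective.
\end{lemma}

\begin{proof}
By strong duality, the normal cone at $x$ is $\{-L^*(KZK^T) : Z \succeq 0\}$. Its
linear span is the image of the adjoint of~\eqref{eq:compression}.
\end{proof}

A vertex is called a \emph{node} if \eqref{eq:compression} is bijective. In this
case, $d = \binom{c+1}{2}$. For $1 \le d \le \binom{n+1}{2}$, the intersection of the
semidefinite cone with a $d$-dimensional linear space through $I_n$ shows that
$V(n,d) \ge 1$.

Let $J \subseteq [n]$ with $|J| = c$, and list the indices in $J$ first. For a
symmetric matrix $M$ whose block $C$ on $[n] \setminus J$ is invertible, set
\[
  M = \begin{pmatrix} M_{JJ} & B \\ B^T & C \end{pmatrix}, \quad
  \Sigma_J(M) = M_{JJ} - B C^{-1} B^T, \quad
  K_J(M) = \begin{pmatrix} I_c \\ -C^{-1} B^T \end{pmatrix}.
\]
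We call $C$ the \emph{inner block}. With $K = K_J(M)$, the Schur complement
$\Sigma_J$ and its differential satisfy
\begin{equation}\label{eq:schur}
  \ker M = K \cdot \ker \Sigma_J(M) \quad \text{and} \quad
  D\Sigma_J(M)\,U = K^T U K .
\end{equation}
If $C \succ 0$, then $M$ is positive (semi)definite if and only if $\Sigma_J(M)$ is.

\begin{lemma}\label{le:criterion}
Let $A$ be any pencil. Let $x$ be a zero of $\Sigma_J \circ A$ at which the inner
block is positive definite. Suppose that the differential of $\Sigma_J \circ A$ at
$x$ is injective and that its image contains a positive definite matrix. Then $S_A$
has dimension $d$, and $x$ is a vertex of corank $|J|$.
\end{lemma}

\begin{proof}
If the differential maps $u$ to a positive definite matrix, then
$A(x+\varepsilon u) \succ 0$ for small $\varepsilon>0$. Now apply \eqref{eq:schur} and
Lemma~\ref{le:vertex}.
\end{proof}

If this differential is bijective, we call $x$ a \emph{$J$-node}. Every node is a
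$J$-node for some $J$. By the implicit function theorem, nodes persist under small
perturbations of the pencil.

\subsection{Determinantal varieties}
Let $1 \le c \le n$ and $r = n-c$. The matrices of corank at least $c$ form an
irreducible variety $\cM_{n,c} \subset \sym_n(\C)$ of codimension $\binom{c+1}{2}$.
We denote its degree by $\Delta(n,c)$. The coordinates on $\sym_n(\C)$ are indexed by
$\cT = \{(i,j) : 1 \le i \le j \le n\}$. A \emph{chain} is a sequence
$(i_0,j_0), \ldots, (i_r,j_r)$ of $r+1$ elements of $\cT$ which is strictly increasing
in both coordinates.

\begin{thm}[Conca \cite{conca}]\label{th:conca}
For each chain, take the minor with rows $i_0,\ldots,i_r$ and columns
$j_0,\ldots,j_r$. These minors form a Gr\"obner basis of the ideal of $\cM_{n,c}$ for
a term order in which their leading monomials are $x_{i_0j_0} \cdots x_{i_rj_r}$.
\end{thm}

Let $\cZ \subset \C^N \times \C^N$ be a variety of pure dimension $N$ which is
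invariant under scaling of either factor. Its \emph{bidegree} is the polynomial
$\sum_k e_k s^k t^{N-k}$, where $e_k$ is the number of points in
$\cZ \cap (\Lambda \times \Lambda')$ for generic affine subspaces $\Lambda$ and
$\Lambda'$ of dimensions $k$ and $N-k$. We use two standard facts, see
\cite{fulton} and \cite[Chapter~8]{miller-sturmfels}. For arbitrary affine subspaces
of these dimensions, $e_k$ bounds the number of isolated intersection points. The
bidegree of a product of two such varieties is the product of the bidegrees.

Let $P = \big( \binom{i-1}{j-1} \big)_{1 \le i,j \le n}$ be the Pascal matrix. For
$I \subseteq [n]$, set $\psi_I = \sum_{|J|=|I|} \det P_{I,J}$, where
$\psi_\emptyset = 1$.

\begin{thm}[Nie, Ranestad, Sturmfels \cite{nrs}; von Bothmer, Ranestad
\cite{bothmer-ranestad}]\label{th:bidegree}
The variety $\cN_n = \{(T,Y) \in \sym_n(\C)^2 : TY = 0\}$ has pure dimension
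$\binom{n+1}{2}$. The coefficient $e_k$ of its bidegree is
\[
  \delta(k,n) \ = \ \sum_{I \subseteq [n], \ \sum_{i \in I} i = k}
  \psi_I \, \psi_{[n] \setminus I}.
\]
\end{thm}

Here we have added the bidegrees of the irreducible components, which correspond to
the possible ranks of $T$. The two linear components $Y=0$ and $T=0$ account for
$I=\emptyset$ and $I=[n]$.

\section{Upper bounds on the number of vertices}\label{se:upper}

We prove two bounds, neither of which requires a genericity assumption.

\begin{thm}\label{th:upper}
(a) A spectrahedron of order $n$ has at most $\Delta(n,c)$ vertices of corank $c$.

(b) For $1 \le d \le \binom{n+1}{2}$, we have
$V(n,d) \le \delta(d,n) \le (16n/\sqrt{d})^d$.
\end{thm}

We begin with the numerical estimate.

\begin{lemma}\label{le:delta}
For $1 \le k \le \binom{n+1}{2}$, we have $\delta(k,n) \le (16n/\sqrt{k})^k$.
\end{lemma}

\begin{proof}
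Let $I \subseteq [n]$ have sum $k$. The matrix $P$ is totally nonnegative, so each of
its minors is at most the product of the diagonal entries of the submatrix, see
\cite{fallat-johnson}. The $i$-th row of $P$ has sum $2^{i-1}$. Hence
$\psi_I \le 2^k$.

We have $\det P = 1$ and $(P^{-1})_{ij} = (-1)^{i+j} P_{ij}$. Jacobi's identity for
complementary minors thus gives
$\det P_{[n] \setminus I, [n] \setminus J} = \det P_{J,I}$. The $i$-th column of $P$ has
sum $\binom{n}{i}$, and therefore
\[
  \psi_{[n] \setminus I} \ = \ \sum_J \det P_{J,I} \ \le \ \prod_{i \in I} \binom{n}{i}
  \ \le \ \frac{(en)^k}{\prod_{i \in I} i^i}.
\]
Since the elements of $I$ are distinct, $|I| \le \sqrt{2k}$. The convexity of
$x \log x$ yields $\prod_{i \in I} i^i \ge (k/|I|)^k \ge (k/2)^{k/2}$. There are at most
$2^k$ sets $I$ with sum $k$, and $4\sqrt{2}\,e < 16$.
\end{proof}

The idea for part (b) is that after a perturbation of the pencil, every vertex has a
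complex critical point of one fixed linear function in its neighborhood.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We can assume that $S_A$ has a vertex. Then $L$ is injective.

(a) Let $x$ be a vertex of corank $c$. By \eqref{eq:schur}, the tangent space of
$\cM_{n,c}$ at $A(x)$ is $\{U : K^TUK = 0\}$. By Lemma~\ref{le:vertex}, it meets
$L(\C^d)$ only in $0$. Hence $A(x)$ is an isolated point of $A(\C^d) \cap \cM_{n,c}$.
By B\'ezout's inequality \cite{fulton}, there are at most $\Delta(n,c)$ such points.

(b) By (a), the number of vertices is finite. Choose $E \in \sym_n(\C)$ and
$b \in \C^d$ generically, and consider the system
\begin{equation}\label{eq:kkt}
  (A(x) + \varepsilon E)\, Y = 0, \quad L^*(Y) = b
  \qquad (x \in \C^d, \ Y \in \sym_n(\C)).
\end{equation}
It describes the intersection of $\cN_n$ with a product of affine spaces of
dimensions $d$ and $\binom{n+1}{2}-d$. So it has at most $\delta(d,n)$ isolated
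solutions. In view of Lemma~\ref{le:delta}, it suffices to show that for every vertex
$x^*$ and all small $\varepsilon \neq 0$, there is an isolated solution with
$x = x^* + O(\varepsilon)$.

After a real congruence transformation, we have $A(x^*) = \diag(0, I_{n-c})$. Let
$J=[c]$ and substitute $x = x^* + \varepsilon u$. Then
\[
  A(x) + \varepsilon E \ = \
  \begin{pmatrix} \varepsilon (L_0(u) + E_0) & \varepsilon B(u) \\
  \varepsilon B(u)^T & I_{n-c} + \varepsilon C(u) \end{pmatrix},
\]
where $L_0$ is the injective map~\eqref{eq:compression}, $E_0 = E_{JJ}$, and $B$ and $C$
are affine in $u$. The Schur complement is $\varepsilon M_\varepsilon(u)$ with
\[
  M_\varepsilon(u) \ = \ L_0(u) + E_0
   - \varepsilon B(u) (I_{n-c} + \varepsilon C(u))^{-1} B(u)^T.
\]
Let $\varepsilon \neq 0$ and $K = K_J(A(x)+\varepsilon E)$. By \eqref{eq:schur}, a
symmetric matrix $Y$ satisfies the first equation in \eqref{eq:kkt} if and only if
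$Y = KZK^T$ with $Z \in \sym_c(\C)$ and $M_\varepsilon(u) Z = 0$. Moreover,
$L^*(KZK^T) = DM_\varepsilon(u)^* Z$. Wherever the inner block is invertible,
\eqref{eq:kkt} is therefore equivalent to
\begin{equation}\label{eq:local}
  T = M_\varepsilon(u), \quad DM_\varepsilon(u)^* Z = b
  \qquad ((T,Z) \in \cN_c, \ u \in \C^d).
\end{equation}
These equations are also holomorphic at $\varepsilon = 0$. There they describe the
fiber over $(E_0,b)$ of the map
\[
  \Phi : \cN_c \times \C^d \to \sym_c(\C) \times \C^d, \qquad
  (T,Z,u) \mapsto (T - L_0(u), \, L_0^*(Z)).
\]

We claim that $\Phi$ is dominant. Let $E' \in \sym_c$ be arbitrary, and let
$b' = L_0^*(Z')$ with $Z' \succ 0$. Since $L_0^*$ is surjective, these pairs $(E',b')$
form a nonempty open subset of $\sym_c \times \R^d$. The semidefinite program
\[
  \min \{ \langle b', u \rangle \, : \, L_0(u) + E' \succeq 0 \}
\]
is strictly feasible, because $L_0(x^\circ - x^*) \succ 0$. Its dual has the strictly
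feasible point $Z'$. Hence there is a complementary pair of optimal solutions, and
$(E',b')$ lies in the image of $\Phi$. This proves the claim.

The source of $\Phi$ has pure dimension equal to the dimension of the target. So the
fiber over the generic point $(E_0,b)$ is nonempty and consists of smooth points at
which $D\Phi$ is invertible. By the implicit function theorem, \eqref{eq:local} has an
isolated solution with bounded $u$ for all small $\varepsilon$.
\end{proof}

\section{Cyclic spectrahedra}\label{se:cyclic}

The dual of a cyclic polytope is obtained by evaluating a univariate polynomial at
finitely many points and requiring the values to be nonnegative. We place these values
off the diagonal of a matrix, with weights that decay quickly with the distance from
the diagonal.

\begin{definition}
Let $I = \{i_1 < \cdots < i_c\} \subseteq [n]$ be nonempty, and fix distinct real
numbers $\tau_{ij}$ for $1 \le i < j \le n$. For $y \in \R^{\binom{c}{2}}$, let $q_y$ be
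the monic polynomial of degree $\binom{c}{2}$ whose other coefficients are the entries
of $y$. For $z \in \R^c$ and a parameter $t>0$, define the pencil $A_t(y,z) \in \sym_n$
by
\[
  A_t(y,z)_{ij} \ = \ \begin{cases}
    t^{(j-i)^2} q_y(\tau_{ij}) & \text{if } i<j, \\
    z_\alpha & \text{if } i=j=i_\alpha, \\
    1 & \text{if } i=j \notin I.
  \end{cases}
\]
For small $t$, we call $S_{A_t}$ a \emph{cyclic spectrahedron of type $I$}. Further, set
\[
  W(I) \ = \ \prod_{1 \le \alpha < \beta \le c} \frac{i_\beta - i_\alpha}{\beta-\alpha}.
\]
\end{definition}

\begin{thm}\label{th:cyclic}
For all sufficiently small $t>0$, the cyclic spectrahedron of type $I$ has at least
$W(I)$ distinct $I$-nodes $(y(t),z(t))$, and these satisfy $z(t) \to 0$ as $t \to 0$.
\end{thm}

Let $r=n-c$. A \emph{pattern} is an array
$a = (a_{\alpha\beta})_{1 \le \alpha \le \beta \le c}$ with entries in $\{0,\ldots,r\}$
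which is weakly increasing in both indices. Its \emph{type} is the set
$\{\alpha + a_{\alpha\alpha} : \alpha \in [c]\}$. The monotonicity says that
$a_{\alpha,\beta-1} \le a_{\alpha\beta} \le a_{\alpha+1,\beta}$ for $\alpha<\beta$. So the
patterns of type $I$ are the Gelfand--Tsetlin patterns with top row
$(i_\alpha-\alpha)_\alpha$. By Weyl's dimension formula, there are $W(I)$ of them. To a
pattern we associate the set
\[
  \cD(a) \ = \ \{ (\alpha + a_{\alpha\beta}, \, \beta + a_{\alpha\beta}) \, : \,
  1 \le \alpha \le \beta \le c \} \ \subseteq \ \cT.
\]
These sets are known as excited Young diagrams \cite{ikeda-naruse}. The following lemma
is a form of the known description of Conca's initial complex. We include a short proof.

\begin{lemma}\label{le:patterns}
The sets $\cD(a)$ are distinct and have $\binom{c+1}{2}$ elements. They are exactly the
minimal subsets of $\cT$ which meet every chain.
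\end{lemma}

\begin{proof}
For a fixed difference $\beta - \alpha$, the number $\alpha + a_{\alpha\beta}$ is strictly
increasing in $\alpha$. This gives the first statement.

Let $(i_s,j_s)_{0 \le s \le r}$ be a chain. The numbers $\alpha_s = i_s - s$ and
$\beta_s = j_s - s$ are weakly increasing in $s$ and satisfy
$1 \le \alpha_s \le \beta_s \le c$. Hence $s \mapsto a_{\alpha_s\beta_s}$ is a weakly
increasing map from $\{0,\ldots,r\}$ to itself. It has a fixed point $s$, and then
$(i_s,j_s) \in \cD(a)$.

It remains to show that a set $\cD$ which meets every chain contains some $\cD(a)$. Let
$\ell(i,j)$ be the maximal number of terms of a sequence in
$(\cT \setminus \cD) \cap ([i] \times [j])$ which is strictly increasing in both
coordinates. Then $\ell \le r$, and $\ell$ is weakly increasing. Hence
\[
  a_{\alpha\beta} \ = \ \min \{ s \ge 0 \, : \, \ell(\alpha+s,\beta+s) \le s \}
\]
defines a pattern. For $s = a_{\alpha\beta}$, minimality gives
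$\ell(\alpha+s-1,\beta+s-1) \ge s$. If $(\alpha+s,\beta+s)$ were not in $\cD$, we would
obtain $\ell(\alpha+s,\beta+s) \ge s+1$. Thus $\cD(a) \subseteq \cD$.
\end{proof}

By Theorem~\ref{th:conca} and Lemma~\ref{le:patterns}, the initial ideal of $\cM_{n,c}$
is the radical ideal of the union of the coordinate subspaces
\[
  H_a \ = \ \{ x \in \C^{\cT} \, : \, x_{ij} = 0 \text{ for all } (i,j) \in \cD(a) \}.
\]
In particular, $\Delta(n,c)$ is the number of patterns. Patterns are the same as
symmetric plane partitions in a $c \times c \times r$-box, so their enumeration
\cite{andrews} gives
\begin{equation}\label{eq:degree}
  \Delta(n,c) \ = \sum_{I \subseteq [n], \ |I|=c} W(I) \ = \
  \prod_{1 \le \alpha \le \beta \le c} \frac{r+\alpha+\beta-1}{\alpha+\beta-1}.
\end{equation}
This is a form of the degree formula of Harris and Tu \cite{harris-tu}.

\begin{proof}[Proof of Theorem~\ref{th:cyclic}]
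For $t \neq 0$, let $\cV_t$ be the set of all $x \in \C^{\cT}$ such that the matrix
$(t^{(j-i)^2} x_{ij})$ lies in $\cM_{n,c}$. In the minor of this matrix which belongs to
a chain, the term of a permutation $\pi$ contains $t$ with the exponent
$\sum_s (j_{\pi(s)} - i_s)^2$. By the rearrangement inequality, the identity is the
unique minimizer. So the limit of the ideal of $\cV_t$ for $t \to 0$ contains the initial
ideal from Theorem~\ref{th:conca}. Both have the Hilbert function of $\cM_{n,c}$, and
hence they are equal. Thus the $\cV_t$ are the fibers of a flat family
$\cV \subset \C^{\cT} \times \C$, defined over $\R$, whose fiber at $t=0$ is the reduced
union of the subspaces $H_a$, see \cite[Theorem~15.17]{eisenbud}.

Set $x(y,z) = A_1(y,z) \in \R^{\cT}$. Then $A_t(y,z) \in \cM_{n,c}$ if and only if
$x(y,z) \in \cV_t$. Let $a$ be a pattern of type $I$. The set $\cD(a)$ consists of the
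positions $(i,i)$ with $i \in I$ and of $\binom{c}{2}$ off-diagonal positions. By
polynomial interpolation, the affine map
\begin{equation}\label{eq:interpolation}
  (y,z) \ \mapsto \ \big( x(y,z)_{ij} \big)_{(i,j) \in \cD(a)}
\end{equation}
is bijective. Its zero is $(y^a,0)$, where $q_{y^a}$ has the roots $\tau_{ij}$ with
$(i,j) \in \cD(a)$, $i<j$. All coordinates of $x^a = x(y^a,0)$ outside of $\cD(a)$ are
nonzero. Hence $H_a$ is the only component of the special fiber which contains $x^a$, and
this fiber is smooth at $x^a$.

By flatness, the projection $\cV \to \C$ is smooth at $(x^a,0)$. Near this point, $\cV$ is
therefore a graph
\[
  x_{ij} \ = \ \chi_{ij} \big( (x_{kl})_{(k,l) \notin \cD(a)}, \, t \big),
  \qquad (i,j) \in \cD(a),
\]
where the analytic functions $\chi_{ij}$ are real for real arguments and vanish for $t=0$.
Substitute $x = x(y,z)$. Since \eqref{eq:interpolation} is bijective, the implicit
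function theorem gives a regular real solution $(y(t),z(t))$ for small $t$, which
converges to $(y^a,0)$. For $t \ne 0$, the pencil $A_t$ thus meets $\cM_{n,c}$
transversally at this point.

The inner block of $A_t(y(t),z(t))$ with respect to $I$ is $I_r + O(t)$, which is positive
definite. Near this matrix, $\cM_{n,c}$ is the zero set of the submersion $\Sigma_I$. So
$(y(t),z(t))$ is a regular zero of $\Sigma_I \circ A_t$, that is, an $I$-node. Distinct
patterns have distinct limits $y^a$.
\end{proof}

\begin{example}\label{ex:progression}
For $I = \{1, k+1, \ldots, (c-1)k+1\}$, we have $W(I) = k^{\binom{c}{2}}$. The case $k=2$
gives a spectrahedron of order $2c-1$ with at least $2^{\binom{c}{2}}$ vertices. In
order~9, these are 1024 vertices, while the elliptope has 256.
\end{example}

The best choice of the type determines the growth of $V(n)$. For $0 \le \gamma \le 1$, let
\[
  \varphi(\gamma) \ = \ \tfrac14 \big( (1+\gamma)^2 \log(1+\gamma)
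   + (1-\gamma)^2 \log(1-\gamma) - 2 \gamma^2 \log (4\gamma) \big),
\]
and let $\kappa = \max \varphi$. Numerically, $\kappa \approx 0.107$, attained at
$\gamma \approx 0.63$.

\begin{thm}\label{th:rate}
With $I$ ranging over the nonempty subsets of $[n]$, we have
\[
  \max_I W(I) \ \le \ V(n) \ \le \ \sum_I W(I).
\]
Consequently, $\log V(n) = \kappa n^2 + O(n)$.
\end{thm}

\begin{proof}
The inequalities follow from Theorem~\ref{th:cyclic}, Theorem~\ref{th:upper}(a)
and~\eqref{eq:degree}. They imply $\log V(n) = \max_c \log \Delta(n,c) + O(n)$.

The function $g(s) = \log(1+r/s)$ is nonnegative, weakly decreasing and convex. It
satisfies $\int_0^c g = n \log n - r \log r - c \log c \le n$. By~\eqref{eq:degree},
\[
  2 \log \Delta(n,c) \ = \ \sum_{\alpha,\beta=1}^c g(\alpha+\beta-1)
  + \sum_{\alpha=1}^c g(2\alpha-1).
\]
The second sum lies between $0$ and $n$. Let $G = \int_0^c \int_0^c g(x+y) \, dx \, dy$. The
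first sum is at most $G$ by convexity. By monotonicity, it is at least the corresponding
integral over $[1,c+1] \times [0,c]$, and hence at least $G-n$. Integration gives
$G = 2n^2 \varphi(c/n)$. Since $\varphi$ is Lipschitz continuous on $[0,1]$, the claim
follows.
\end{proof}

\section{Spectrahedra with many vertices in every dimension}\label{se:every}

We now state the asymptotic upper bound theorem.

\begin{thm}\label{th:main}
For all $n$ and all $2 \le d \le \binom{n+1}{2}$,
\[
  \Big( \frac{n}{32 \sqrt{d}} \Big)^{d} \ \le \ V(n,d) \ \le \
  \Big( \frac{16\, n}{\sqrt{d}} \Big)^{d}.
\]
\end{thm}

The condition $d \ge 2$ is necessary, since an interval has at most two vertices. In
Example~\ref{ex:progression}, each off-diagonal equation of the system
$\Sigma_I \circ A_t = 0$ contributes a factor $k$ to the number of nodes. The $c$ diagonal
equations only determine $z$. To obtain a factor $k$ from each of them as well, we replace
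the variables $z_\alpha$ by concave functions with many common zeros.

A \emph{pencil function of size $q$} is a function
\[
  f(w) \ = \ \lambda - b^T C(w)^{-1} b,
\]
where $\lambda \in \R$, $b \in \R^q$ and $C$ is a pencil of order $q$. Its domain is the
open set where $C(w) \succ 0$.

\begin{lemma}\label{le:oscillation}
For $p \ge 2$ and $k \ge 1$, there are $p$ pencil functions in $p$ variables, each of size at
most $3(k+1)$, with at least $k^p$ regular common zeros. For $p=2$, size $2(k+1)$ suffices.
\end{lemma}

\begin{proof}
Systems in disjoint sets of variables can be combined, so it is enough to treat $p=2$ and
$p=3$. Set
\[
  \rho(x) = \Big( \frac{1}{x+1}, \ldots, \frac{1}{x+k+1} \Big)^T, \qquad
  R(x) = \sum_{i=1}^{k+1} \frac{1}{x+i},
\]
and $Q(x) = \diag(x+1,\ldots,x+k+1)$. The function $R$ is a self-map of the Riemann sphere
of degree $k+1$, and it maps $(-1,\infty)$ diffeomorphically onto $(0,\infty)$. Choose
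$\lambda > 0$ which is not a sum of two critical values of $R$.
\smallskip

\emph{Case 1: $p=2$.} For a real $(k+1) \times (k+1)$-matrix $G$, let
\[
  f_G(x,y) = \lambda - \mathbf{1}^T
  \begin{pmatrix} Q(x) & G \\ G^T & Q(y) \end{pmatrix}^{-1} \mathbf{1}
  \quad \text{and} \quad g_G(x,y) = \rho(x)^T G \rho(y),
\]
where $\mathbf{1} = (1,\ldots,1)^T$. Then $f_0 = \lambda - R(x) - R(y)$. On compact subsets of
$(-1,\infty)^2$, we have
\begin{equation}\label{eq:expansion}
  f_{\varepsilon G} \ = \ f_0 + 2 \varepsilon g_G + O(\varepsilon^2),
\end{equation}
also after differentiation. The zero set $\Gamma$ of $f_0$ in $(-1,\infty)^2$ is a smooth
arc, parametrized by $w = R(x) = \lambda - R(y) \in (0,\lambda)$.

We claim that $g_G$ vanishes on $\Gamma$ only for $G=0$. The branched coverings
$x \mapsto R(x)$ and $y \mapsto \lambda - R(y)$ of the $w$-sphere are unramified over
$\infty$, since the poles of $R$ are simple. By the choice of $\lambda$, their sets of branch
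points are disjoint. A loop around a single branch point of one covering therefore acts
trivially on the fiber of the other one. Both coverings are connected, so the monodromy is
transitive on the product of the two fibers. If $g_G$ vanishes on $\Gamma$, then analytic
continuation gives, for generic $w$,
\[
  \rho(x)^T G \rho(y) = 0 \quad \text{for all } x \in R^{-1}(w), \ y \in R^{-1}(\lambda-w).
\]
The $k+1$ vectors $\rho(x)$ form a Cauchy matrix and are thus linearly independent. The same
holds for the vectors $\rho(y)$. Hence $G=0$.

So the functions $g_G$ form a space of dimension $(k+1)^2$ on $\Gamma$. There are then
$(k+1)^2$ points of $\Gamma$ at which their values can be prescribed arbitrarily. Alternating
values give a function $g_G$ with at least $(k+1)^2 - 1 \ge k^2$ sign changes along $\Gamma$.
The space contains the positive function $h = 1/((x+1)(y+1))$. We replace $g_G$ by
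$g_G - \mu h$, where $\mu$ is a small regular value of $g_G/h$ on $\Gamma$. Then all zeros on
$\Gamma$ are simple, and $(f_0,g_G)$ has at least $k^2$ regular zeros. By
\eqref{eq:expansion}, for small $\varepsilon \ne 0$ the same is true for
$(f_0, (f_{\varepsilon G} - f_0)/\varepsilon)$, and hence for $(f_0,f_{\varepsilon G})$.
\smallskip

\emph{Case 2: $p=3$.} Let $(f,\tilde{f})$ be the pair from Case~1. For small $\mu \neq 0$, the
function
\[
  \tilde{R}(z) \ = \ R(z) + \mu \, \frac{(z-1) \cdots (z-k)}{(z+1) \cdots (z+k+1)}
\]
has the form $\sum_i b_i/(z+i)$ with all $b_i>0$. For $\eta>0$, the functions
\[
  f(x,y) - \eta R(z), \qquad f(x,y) - \eta \tilde{R}(z), \qquad \tilde{f}(x,y)
\]
are therefore pencil functions of size at most $3(k+1)$. The difference of the first two
depends only on $z$ and has simple zeros at $z = 1, \ldots, k$. For each of these and for small
$\eta$, the system $f = \eta R(z)$, $\tilde{f} = 0$ has at least $k^2$ regular solutions.
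\end{proof}

\begin{lemma}[Gluing lemma]\label{le:gluing}
Let $I \subseteq [n']$ with $|I| = c \ge 1$, and let $p \ge \max\{c,2\}$ and $k \ge 2$. There is
a spectrahedron of dimension $\binom{c}{2} + p$ and order at most $n' + 5pk$ with at least
$W(I) \, k^p$ vertices. If $p=c$, then these vertices are $I$-nodes.
\end{lemma}

\begin{proof}
Let $f_\alpha(w) = \lambda_\alpha - b_\alpha^T C_\alpha(w)^{-1} b_\alpha$, $\alpha \in [p]$, be the
functions from Lemma~\ref{le:oscillation}. Start with the pencil $A_t(y,z)$ of type $I$ and order
$n'$. Append $p-c$ zero rows and columns with indices $i_{c+1}, \ldots, i_p$, and set
$J = \{i_1, \ldots, i_p\}$. For each $\alpha \in [p]$, replace the diagonal entry at $i_\alpha$ by
$\lambda_\alpha$. Then append the diagonal block $C_\alpha(w)$, coupled to the index $i_\alpha$ by
the vector $b_\alpha$ and to no other index.

This gives a pencil $A(y,w)$ in $\binom{c}{2}+p$ variables. Its order is at most
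$n' + p(3k+4) \le n' + 5pk$. Its inner block with respect to $J$ is the direct sum of the inner
block of $A_t$ and the matrices $C_\alpha(w)$. Hence
\[
  \Sigma_J(A(y,w)) \ = \
  \begin{pmatrix} \Sigma_I(A_t(y,0)) & 0 \\ 0 & 0 \end{pmatrix}
  + \diag(f_1(w), \ldots, f_p(w)).
\]
Note that $\Sigma_I(A_t(y,z)) = \Sigma_I(A_t(y,0)) + \diag(z)$. For each node $(y(t),z(t))$ from
Theorem~\ref{th:cyclic}, the point $y(t)$ is thus a regular zero of the off-diagonal entries of
$\Sigma_I(A_t(y,0))$. At $y = y(t)$, the diagonal entries of $\Sigma_J(A(y,w))$ vanish if and
only if
\[
  f_\alpha(w) = z_\alpha(t) \ \text{ for } \alpha \le c
  \quad \text{and} \quad f_\alpha(w) = 0 \ \text{ for } \alpha > c.
\]
Since $z(t) \to 0$, this system has at least $k^p$ regular solutions for small $t$.

At each of the resulting $W(I)\,k^p$ points, the inner block is positive definite. The
differential of $\Sigma_J \circ A$ is block triangular with invertible diagonal blocks. So it is a
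bijection onto the space of matrices $\diag(Z, \zeta_{c+1}, \ldots, \zeta_p)$ with $Z \in \sym_c$
and $\zeta_\alpha \in \R$. This space contains $I_p$, and Lemma~\ref{le:criterion} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound is Theorem~\ref{th:upper}(b). Since $V(n,d) \ge 1$, we can assume
$n \ge 32\sqrt{d}$ for the lower bound. Let $c$ be maximal with $\binom{c+1}{2} \le d$, and set
$p = d - \binom{c}{2}$. Then $\max\{c,2\} \le p \le 2c$ and $c \le \sqrt{2d}$. Let
$k = \lfloor n/(16\sqrt{d}) \rfloor$, so that $k \ge 2$ and $k \ge n/(32\sqrt{d})$.

Apply Lemma~\ref{le:gluing} to the set $I$ from Example~\ref{ex:progression}, with
$n' = (c-1)k+1 \le ck$. We obtain a spectrahedron of dimension $d$ with at least
$k^{\binom{c}{2}} k^p = k^d$ vertices. Its order is at most $11ck \le 16 k \sqrt{d} \le n$.
\end{proof}

For nodes, the bounds are much closer to each other. Let $N(n,c)$ be the maximal number of nodes
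of a spectrahedron of order $n$ and dimension $\binom{c+1}{2}$. Since nodes persist under
perturbation, the maximum is attained by generic pencils. A generic pencil has $\Delta(n,c)$
complex points of corank $c$.

\begin{thm}\label{th:nodes}
For $2 \le c \le n$,
\[
  \max \Big\{ \binom{n}{c}^{-1}, \, (200c)^{-c} \Big\} \ \le \
  \frac{N(n,c)}{\Delta(n,c)} \ \le \ 1.
\]
In dimension three, $(\lfloor n/5 \rfloor - 1)^3 \le N(n,2) \le \binom{n+1}{3}$ for $n \ge 15$.
\end{thm}

\begin{proof}
The upper bounds are Theorem~\ref{th:upper}(a). Theorem~\ref{th:cyclic} and \eqref{eq:degree} give
$N(n,c) \ge \Delta(n,c)/\binom{n}{c}$. If $n < 20c^2$, then $\binom{n}{c} \le (20ec)^c$, and the
first statement follows.

Let $n \ge 20c^2$. Set $k = \lfloor n/(10c^2) \rfloor$ and $n' = n - 5ck$. Then $k \ge 2$,
$k \ge n/(20c^2)$ and $n'-c \ge (1-1/c)(n-c)$. The product formula in \eqref{eq:degree} yields
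\[
  \frac{\Delta(n',c)}{\Delta(n,c)} \ \ge \ \Big( 1 - \frac1c \Big)^{c(c+1)/2}
  \ \ge \ 2^{-(c+1)} \ \ge \ 3^{-c}.
\]
Apply Lemma~\ref{le:gluing} with $p=c$ to a $c$-element set $I \subseteq [n']$ with maximal $W(I)$.
This gives
\[
  N(n,c) \ \ge \ \frac{\Delta(n',c)}{\binom{n'}{c}} \, k^c
  \ \ge \ 3^{-c} \Delta(n,c) \Big( \frac{c}{en} \Big)^c \Big( \frac{n}{20c^2} \Big)^c
  \ \ge \ \frac{\Delta(n,c)}{(200c)^c}.
\]
Finally, for $c=p=2$ and $I = \{1,k+1\}$, the two pencil functions have size $2(k+1)$. The glued
pencil then has order $5(k+1)$ and at least $k^3$ nodes.
\end{proof}

\section{The number of Nash equilibria in semidefinite games}\label{se:games}

A semidefinite game on $\sym_m \times \sym_n$ is given by two linear maps
$\cA : \sym_n \to \sym_m$ and $\cB : \sym_m \to \sym_n$. The players choose positive semidefinite
matrices $X \in \sym_m$ and $Y \in \sym_n$ of trace~1. Their payoffs are
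$\langle X, \cA(Y) \rangle$ and $\langle \cB(X), Y \rangle$. A strategy is a best response if and
only if its range lies in the top eigenspace of the corresponding payoff matrix. Hence $(X,Y)$ is a
Nash equilibrium if and only if there are $u,v \in \R$ such that the matrices
\begin{equation}\label{eq:slack}
  S = uI_m - \cA(Y) \quad \text{and} \quad T = vI_n - \cB(X)
\end{equation}
are positive semidefinite and satisfy $XS=0$ and $TY=0$, compare \cite[Section~6]{itt}.

Let $E(m,n)$ be the maximal number of Nash equilibria of a generic game. Precisely, it is the
largest $e$ such that the set of games $(\cA,\cB)$ with at least $e$ equilibria has nonempty
interior. Since equilibria always exist \cite{itt}, we have $E(m,n) \ge 1$.

\begin{thm}\label{th:games}
Let $2 \le m \le n$ and $d = \binom{m+1}{2}$. Then
\[
  \Big( \frac{n}{12\,m} \Big)^{d} \ \le \ E(m,n) \ \le \ \Big( \frac{1024\,n}{m} \Big)^{d}.
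\]
In particular, $E(m,n) = \Theta(n^{m(m+1)/2})$ for fixed $m$, and $\log E(m,n) \sim d \log(n/m)$
whenever $n/m \to \infty$.
\end{thm}

\begin{lemma}\label{le:games-upper}
For $m \le n$, we have $E(m,n) \le \sum_{k=0}^{d} \delta(d-k,m) \, \delta(k,n)$.
\end{lemma}

\begin{proof}
Let $D = \binom{n+1}{2}$, and consider the variety
\[
  \cZ \ = \ \{ ((X,T),(S,Y)) \, : \, (X,S) \in \cN_m, \ (T,Y) \in \cN_n \}
  \ \subset \ \C^{d+D} \times \C^{d+D}.
\]
The equations \eqref{eq:slack} together with $\tr X = \tr Y = 1$ define an affine space $\Lambda$ of
pairs $(X,T)$ of dimension $d$ and an affine space $\Lambda'$ of pairs $(S,Y)$ of dimension $D$.
Every equilibrium gives a point of $\cZ \cap (\Lambda \times \Lambda')$.

This intersection is finite for a generic game. Indeed, the points of $\cZ$ with
$\tr X = \tr Y = 1$, together with $(u,v) \in \C^2$, form a variety of dimension $d+D$. For each such
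point, \eqref{eq:slack} imposes $d+D$ independent affine conditions on $(\cA,\cB)$, because $X$ and
$Y$ are nonzero. So the incidence variety has the dimension of the space of games, and its generic
fiber over this space is finite.

The number of equilibria of a generic game is therefore at most the coefficient of $s^d t^D$ in the
bidegree of $\cZ$. This bidegree is the product of the bidegrees of $\cN_m$ and $\cN_n$.
\end{proof}

The next lemma turns nodes into equilibria. The payoffs of the second player encode the
spectrahedron. The payoffs of the first player are chosen so that every node supports a strategy of
the second player which makes the first player indifferent.

\begin{lemma}\label{le:games-lower}
Suppose that a pencil $A$ of order $n$ has $\nu \ge 2$ distinct $J$-nodes for one set $J$ with
$|J|=m$. Then $E(m,n) \ge \nu/2$.
\end{lemma}

\begin{proof}
Let $\cL$ be the linear span of $A(\R^d)$. We have $0 \notin A(\R^d)$, since otherwise $S_A$ would be a
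translated cone and have at most one vertex. So $A(\R^d)$ is an affine hyperplane in $\cL$, and
$\dim \cL = d+1$. Choose a positive definite matrix $H \in \cL$.

The matrices $A(x)$ at the nodes are singular and nonzero, so their classes in $\cL/\R H$ are nonzero.
Some linear form $\ell$ on $\cL/\R H$ is positive on at least half of them. We keep only these nodes.
Let $\theta_0$ be a linear map from $\cL/\R H$ to the traceless matrices in $\sym_m$ which is bijective
on $\ker \ell$. For small $\eta>0$, the isomorphism
\[
  \theta = \ell(\cdot)\, I_m + \eta\, \theta_0 \ : \ \cL/\R H \to \sym_m
\]
maps the classes of our nodes to positive definite matrices. Let $\cB_0 : \sym_m \to \cL$ be a linear
lift of $-\theta^{-1}$. Then $(X,v) \mapsto vH - \cB_0(X)$ is an isomorphism
$\sym_m \times \R \to \cL$. For each of our nodes $x$, a positive multiple of $A(x)$ has the form
$vH - \cB_0(X)$ with $X \succ 0$ and $\tr X = 1$. Here $v$ is determined by $X$, since the matrix is
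positive semidefinite and singular. Hence distinct nodes give distinct matrices $X$.

With $G = H^{-1/2}$, define a game by
\[
  \cB(X) = G\, \cB_0(X)\, G \quad \text{and} \quad \cA(Y) = (GYG)_{JJ}.
\]
Let $(\cA',\cB')$ be a sufficiently close game, and set $M'(X,v) = G^{-1}(vI_n - \cB'(X))G^{-1}$. For
the unperturbed game, this is $vH - \cB_0(X)$.

Fix one of our nodes $x$, with corresponding pair $(X,v)$ and $K = K_J(A(x))$. The map
$\cL \to \sym_m$, $U \mapsto K^TUK$ is surjective with kernel $\R A(x)$. By \eqref{eq:schur}, $(X,v)$ is
thus a regular zero of $\Sigma_J(vH-\cB_0(X))$ on the affine hyperplane $\tr X = 1$. Hence
$\Sigma_J \circ M'$ has a zero $(X',v')$ nearby, with $X' \succ 0$ and $\tr X'=1$. The inner block of
$M'(X',v')$ is positive definite. So $T' = v'I_n - \cB'(X')$ is positive semidefinite, and
$T' G^{-1} K' = 0$ for the matrix $K' = K_J(M'(X',v'))$, which is close to $K$.

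For $Z \in \sym_m$, let $Y(Z) = G^{-1} K' Z (K')^T G^{-1}$. The rows of $K'$ indexed by $J$ form $I_m$, so
$\cA(Y(Z)) = Z$. Therefore $Z \mapsto \cA'(Y(Z))$ is close to the identity map, and there is some
$Z \succ 0$ with $\cA'(Y(Z)) = I_m$. Let $Y'$ be $Y(Z)$ scaled to trace~1. Then $T'Y'=0$, and $\cA'(Y')$
is a multiple of $I_m$. Thus $(X',Y')$ is a Nash equilibrium of $(\cA',\cB')$. Distinct nodes give
distinct equilibria.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:games}]
The function $k \mapsto (16n/\sqrt{k})^k$ is increasing for $0 < k \le n^2$, and $\delta(0,n)=1$.
Lemmas~\ref{le:games-upper} and~\ref{le:delta}, together with $d \ge m^2/2$, give
\[
  E(m,n) \ \le \ (d+1) \Big( \frac{16m}{\sqrt{d}} \Big)^d \Big( \frac{16n}{\sqrt{d}} \Big)^d
  \ \le \ \Big( \frac{1024\,n}{m} \Big)^d.
\]
For the lower bound, we can assume $n \ge 12m$. Then $k = \lfloor n/(6m) \rfloor$ satisfies $k \ge 2$ and
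$k \ge n/(9m)$. Apply Lemma~\ref{le:gluing} with $p=c=m$ to the set $I$ from
Example~\ref{ex:progression}. This gives a pencil of order at most $6mk \le n$ with at least $k^d$
distinct $I$-nodes. By Lemma~\ref{le:games-lower} and $d \ge 3$,
\[
  E(m,n) \ \ge \ \frac12 \Big( \frac{n}{9m} \Big)^d \ \ge \ \Big( \frac{n}{12m} \Big)^d. \qedhere
\]
\end{proof}

\begin{example}
A generic semidefinite game on $\sym_2 \times \sym_n$ can have $\Theta(n^3)$ Nash equilibria. A
nondegenerate $2 \times n$-bimatrix game has at most $n+1$, see \cite{itvs}. The difference is not
explained by the dimensions of the strategy spaces alone. These dimensions are those of a
$3 \times \binom{n+1}{2}$-bimatrix game, and a nondegenerate game of that size has only $O(n^2)$
equilibria.
\end{example}

\section{Outlook and open questions}\label{se:outlook}

The exact values of $V(n,d)$ remain open, and so do the leading constants in fixed dimension. Already for
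$d=3$, Theorem~\ref{th:nodes} leaves the maximal number of nodes between about $n^3/125$ and $n^3/6$. Can
almost all complex nodes of a determinantal surface lie on its spectrahedron?

For $d = \binom{c+1}{2}$ and $c \to \infty$, Theorem~\ref{th:nodes} determines $N(n,c)^{1/d}$ up to a
factor $1+o(1)$, uniformly in $n$. We do not know whether vertices of higher corank can make
$V(n,d)^{1/d}$ larger by a constant factor. For polytopes, a perturbation reduces the problem to the simple
case. For spectrahedra, a perturbation can destroy a vertex, as the apex of a second-order cone shows.

Finally, it would be interesting to develop cyclic spectrahedra over the Hermitian matrices, where they
would apply to quantum games.

\end{document}
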